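# Limits of cluster weights in contextual chance-constrained programming with adaptively logged decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Liu, Wang, Yan and Zhang (2026) approximate a decision-dependent chance constraint by averaging over a cluster of similar records. Their uniform-in-decision guarantees assume independent records. We ask how far such guarantees extend when past decisions responded to past outcomes.

**Methodology/results:** We treat nearest-neighbor and fixed-radius clusters in the $\ell_p$ distance, with $m\ge1$ continuous uncertainty-affecting decisions and $d\ge1$ context variables. Under regularity conditions, standard tuning, bounded conditional context densities and persistent exploration, we prove a dichotomy. Either the usual i.i.d. error bound holds at almost every context for every logging policy, or, in a simple instance, some policy drives the true service level to zero at every interior context along a subsequence of sample sizes. In the Euclidean distance, the first alternative holds exactly when $m\le d$ for nearest neighbors, and exactly when $m\le d+1$ for a fixed radius. It holds in all dimensions if and only if $p$ is finite and not an integer.

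**Managerial implications:** Under these conditions, a firm with one price and at least one continuous covariate can use Euclidean clusters on data generated by its own prescriptions. With more prices, the guarantee depends on the distance. Our failing policies are worst-case constructions that use exponentially small adjustments.

**Key words:** Contextual Optimization, Decision-dependent Uncertainty, Chance Constraints, Adaptively Collected Data

## 1. Introduction

A contextual chance-constrained program chooses a decision $z$, after seeing a context $x$, to solve

$$
\min_{z\in\mathcal Z}\ L(z\mid x)=\mathbb E\,l(z,Y)\quad\text{s.t.}\quad g(z\mid x)=\mathbb P(\psi(z,Y)\le0)\ge1-\alpha. \tag{1}
$$

Here $0<\alpha<1$ and $z=(z_1,z_2)$. The law of $Y$ depends on $x$ and on $z_1$, which may be a vector of prices. Liu et al. (2026) estimate $L$ and $g$ with Contextual Cluster Weights (CCW), which average over the records near $(z_1,x)$. The estimates need to be accurate at all decisions simultaneously, because the optimizer seeks out favorable errors.

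Their analysis takes the records to be i.i.d. This excludes any firm that revised its prices after observing sales, including a firm that uses CCW itself.

Such feedback has two opposing features. On the one hand, a policy can sort noise. If it runs a bisection on price, moving up after low demand and down after high demand, a single threshold eventually separates the two kinds of record. On the other hand, the policy controls neither the logged contexts nor the context at which (1) will be solved. Their randomness perturbs all distances and may undo the sorting.

We determine which effect prevails for k-nearest-neighbor (kNN) and local sample average (LSA) clusters. We assume regular model functions, standard tuning, contexts with bounded conditional densities, and a fixed positive amount of exploration. There are three contributions.

First, we identify a single geometric obstruction, called a *tie identity*. In its absence, CCW satisfies the i.i.d. error bound uniformly in the decision at almost every context, whatever the policy (Theorem 1).

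Second, when a tie identity exists, the failure can be complete (Theorem 2). We construct a log in which every record is uniformly distributed and the fraction of feedback rounds vanishes. Along a subsequence of sample sizes, the true service level of the CCW solution tends to zero at every interior context.

Third, we study when the obstruction exists (Theorem 3). With $m=\dim z_1$ and $d=\dim x$, consistency for every such log holds as follows.

| Distance | kNN | LSA |
|---|---|---|
| $\ell_1$, $\ell_\infty$ | never | never |
| $\ell_2$ | iff $m\le d$ | iff $m\le d+1$ |
| $\ell_p$, integer $p\ge3$ | if $m\le d$; not if $m\ge p(p+2)d$ | same bounds |
| $\ell_p$, finite non-integer $p$ | always | always |

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 state the results, Section 6 applies them to the newsvendor, and Section 7 concludes. Proofs appear in the Electronic Companion.

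## 2. Relevant Literature

### 2.1 Contextual Optimization with Local Weights

Bertsimas and Kallus (2020) introduced locally weighted sample averages for contextual decisions. Rahimian and Pagnoncelli (2023) analyzed contextual chance constraints, and Liu et al. (2026) treated the decision-dependent case. The algorithm of Liu et al. requires finitely many values of $z_1$, and they propose continuous decisions as future work. Sun and Yu (2026) optimize over continuous decisions with $\ell_1$ nearest neighbors in a residual-based model. For i.i.d. data, uniform kNN bounds of order $\sqrt{\log N/k}$ plus bias are known (e.g., Jiang 2019).

### 2.2 Learning from Adaptively Collected Data

Finite VC dimension does not ensure uniform convergence under feedback (Rakhlin et al. 2015). Bisection is the standard way to show this (e.g., Ben-Eliezer and Yogev 2020), and we borrow it.

The closest work is Bhattacharjee et al. (2025). They show that the $k_n$-nearest-neighbor rule can fail when an adversary chooses each instance, and that it is online consistent when the instance process is uniformly absolutely continuous. Haghtalab et al. (2021) recover VC-type guarantees when the whole instance has a bounded conditional density. Zhan et al. (2024) learn policies from adaptive data using known propensities over finitely many actions.

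Our model lies between the adversarial and smoothed cases. Only the context is smooth, so the joint law of decision and context may have a large singular part. The positive results above therefore do not apply. A counterexample, in turn, must work on a set of contexts of positive measure, which plain bisection does not provide.

### 2.3 Repeated Distances

Our tie identities adapt Lenz's configuration of orthogonal circles; see Swanepoel (2018), which also covers $\ell_1$ and $\ell_\infty$. Adiprasito and Bucić (2026) bound planar unit distances for all but countably many $p$. We need a different statement, valid for every non-integer $p$ in every dimension.

Three other borrowed ideas enter the proofs. Lemma 2 is a form of dispersion (Balcan et al. 2018), and its proof uses the counting device of Kővári et al. (1954). The proof of Lemma 1 is a rank analogue of the conditioning argument of Raghavendra and Tan (2012).

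## 3. Preliminaries

Let $m,d\ge1$ and $D=m+d$. Take $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^m\times\mathcal Z_2$, where $\mathcal Z_2$ is a compact subset of a Euclidean space. For $u=(z_1,x)$, let $P_u$ be the law of $Y$, and write $P_uf=\int f\,dP_u$. Throughout, $\|\cdot\|$ is the $\ell_p$ norm with $1\le p\le\infty$.

Record $t$ consists of a logged decision $a_t\in[0,1]^m$, a context $x_t$ and an outcome $y_t$. Put $u_t=(a_t,x_t)$.

**Definition 1 (kNN and LSA weights).** Given $N$ records, the kNN cluster $\mathcal C(u)$ indexes the $k$ records nearest to $u$, with ties broken by index. The LSA cluster is $\mathcal C(u)=\{t\le N:\|u_t-u\|\le h\}$. For $u=(z_1,x)$, set

$$
\hat L(z\mid x)=\frac1{|\mathcal C(u)|}\sum_{t\in\mathcal C(u)}l(z,y_t),\qquad
\hat g(z\mid x)=\frac1{|\mathcal C(u)|}\sum_{t\in\mathcal C(u)}\mathbb I\{\psi(z,y_t)\le0\}.
$$

Both are zero if the cluster is empty.

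The *CCW program* is (1) with $\hat L,\hat g$ in place of $L,g$. Its uniform-in-decision error is

$$
\Delta_N(x)=\sup_{z\in\mathcal Z}\max\{|\hat L(z\mid x)-L(z\mid x)|,\ |\hat g(z\mid x)-g(z\mid x)|\}.
$$

All measures are completed, so this supremum is measurable.

**Definition 2 (Tie identity).** The kNN rule *admits a tie identity* if there are nonempty open sets $V,W\subset\mathbb R^d$, real-analytic maps $A:V\to\mathbb R^m$ and $B:W\to\mathbb R^m$, and a function $R$ such that

$$
\|(A(v),v)-(B(w),w)\|=R(w)\qquad\text{for all }v\in V,\ w\in W. \tag{2}
$$

The LSA rule admits one if this is possible with $R$ constant.

In words, if decisions are logged according to $A$, then every query context $w$ has a decision $B(w)$ from which all those records are equally far. The property depends only on $p,m,d$ and the rule.

## 4. Asymptotic Results

### 4.1 Assumptions

**Assumption 1 (Regularity).** The measurable functions $l$ and $\psi$ are Lipschitz in $z$, uniformly in $y$, and $l$ is bounded. For some $M$ and all $z,x$ and $r>0$, we have $P_{(z_1,x)}(|\psi(z,Y)|\le r)\le Mr$. Moreover,

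$$
\omega(r):=\sup_{\|u-u'\|\le r}\ \sup_{0\le f\le1}|P_uf-P_{u'}f|\to0\qquad\text{as }r\to0.
$$

The last two conditions follow from the density conditions in Assumption 3 and Theorem 2 of Liu et al. We strengthen their equicontinuity to Lipschitz continuity in order to obtain a rate.

**Assumption 2 (Logging with feedback).** The records are adapted to a filtration $(\mathcal F_t)$, and there are constants $\underline c,\bar c>0$ such that:

1. given $\mathcal F_{t-1}$, the context $x_t$ has a density bounded by $\bar c$;
2. $\mathbb P(u_t\in E\mid\mathcal F_{t-1})\ge\underline c\operatorname{vol}(E)$ for every Borel $E\subset[0,1]^D$;
3. given $\mathcal F_{t-1}$ and $u_t$, the outcome $y_t$ has law $P_{u_t}$.

For example, let contexts be i.i.d. uniform. The firm may choose a uniform decision with probability $\underline c$, and otherwise apply any function of the history and the current context.

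**Assumption 3 (Tuning).** The deterministic sequences $k$ and $h$ satisfy $k=Nh^D$, $h\to0$ and $k/\log N\to\infty$.

Each rule uses one of these parameters, and the relation defines the other. The assumption covers the tunings of Liu et al.

### 4.2 Asymptotic consistency and its failure

Put $s=4D(D+1)+2$. The first lemma passes from the absence of an identity to the absence of finite patterns of ties.

**Lemma 1 (No large ties).** Suppose the rule admits no tie identity. For almost every $(x_1,\dots,x_s,x_1',\dots,x_s')\in\mathcal X^{2s}$, the system

$$
\|(a_i,x_i)-(b_j,x_j')\|=r_j,\qquad 1\le i,j\le s, \tag{3}
$$

has no solution $a_i,b_j\in\mathbb R^m$, $r_j\ge0$. For LSA, the system includes the requirement $r_1=\dots=r_s$.

Call a context $x$ *$\epsilon$-crowded* if, for some $z_1\in[0,1]^m$ and $r\in[0,D]$, at least $s$ of the first $N$ records satisfy

$$
\big|\,\|u_t-(z_1,x)\|-r\,\big|\le\epsilon.
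$$

For LSA, only $r=h$ is allowed.

**Lemma 2 (Thin shells).** Suppose the rule admits no tie identity and Assumptions 2 and 3 hold. There is $\beta\ge1$ such that, for all large $N$,

$$
\int_{\mathcal X}\mathbb P(x\text{ is }N^{-\beta}\text{-crowded})\,dx\le N^{-3}.
$$

At an uncrowded context, every cluster agrees, up to $s$ records, with one of polynomially many balls fixed in advance. This takes the place of the VC inequality.

**Theorem 1 (Consistency under feedback).** Suppose the rule admits no tie identity and Assumptions 1–3 hold. There is a constant $C$ such that, with

$$
\varepsilon_N=C\left(\sqrt{\frac{\log N}{k}}+\omega(Ch)\right),
$$

we have $\int_{\mathcal X}\mathbb P(\Delta_N(x)>\varepsilon_N)\,dx\le N^{-2}$ for all large $N$. The constant depends on the log only through $\underline c$ and $\bar c$. Consequently, almost surely:

1. for almost every $x$, $\Delta_N(x)\le\varepsilon_N$ for all large $N$;
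2. $\Delta_N(x_{N+1})\le\varepsilon_N$ for all large $N$.

When $\omega(r)=O(r)$, balancing the two terms gives $(\log N/N)^{1/(D+2)}$, the classical uniform rate for i.i.d. data (Stone 1982).

Part 2 covers a firm that follows CCW outside its exploration rounds. Eventually, every decision with $\hat g\ge1-\alpha+\varepsilon_N$ at the current context is truly feasible. If it minimizes $\hat L$ among such decisions to within $\varepsilon_N$, its true cost is at most $\inf\{L:g\ge1-\alpha+2\varepsilon_N\}+3\varepsilon_N$.

For the converse, consider the service-level instance

$$
\mathcal Z_2=[0,1],\qquad P_u=\operatorname{Unif}[0,1],\qquad l(z,y)=z_2,\qquad\psi(z,y)=y-z_2. \tag{4}
$$

It satisfies Assumption 1 and the nestedness condition of Liu et al. Its true service level is $g(z\mid x)=z_2$.

**Theorem 2 (Failure at every interior context).** Suppose the rule admits a tie identity. Fix a tuning satisfying Assumption 3 and a number $\delta\in(0,1)$. For instance (4), there are a log and deterministic sample sizes $N_1<N_2<\cdots$ with the following properties.

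1. Assumption 2 holds with $\bar c=1$ and $\underline c=1-\delta$. The contexts are i.i.d., and each record is uniform on $[0,1]^{D+1}$.
2. Almost surely, for every $x\in(0,1)^d$ and all large $n$, we have $\Delta_{N_n}(x)\ge1-2\delta/n$, and every optimal solution $\hat z$ of the CCW program at sample size $N_n$ satisfies $g(\hat z\mid x)\le\delta/n$.

These records meet the density conditions of Liu et al. They violate the sampling assumption only by being dependent.

The guarantee stated by Liu et al. holds at every context. That form cannot be retained under feedback.

**Proposition 1 (Exceptional contexts are unavoidable).** For either rule, any $p,m,d$, and any prescribed $x_0\in(0,1)^d$, the conclusions of Theorem 2 hold with part 2 restricted to $x=x_0$. No tie identity is needed.

## 5. Classification of Distances

**Theorem 3 (Existence of tie identities).**

1. For $p\in\{1,\infty\}$, both rules admit a tie identity for all $m,d$.
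2. For $1<p<\infty$ and $m\le d$, neither rule does.
3. For $p=2$, kNN admits one if and only if $m\ge d+1$, and LSA if and only if $m\ge d+2$.
4. For an integer $p\ge3$, both rules admit one when $m\ge p(p+2)d$.
5. For finite non-integer $p$, neither rule admits one in any dimension.

Theorems 1–3 give the table in Section 1. Adding a smooth context variable can therefore restore consistency, even if the outcome does not depend on it.

Integer exponents are special because $(v-w)^p$ is then a finite sum of products $f(v)g(w)$, which extra decision coordinates can cancel. Part 5 shows that no finite number of coordinates achieves this for other exponents.

## 6. Illustrative Example: Price-setting Newsvendor Problem

Consider one price $z_1$, an order quantity $z_2$, and demand $Y$ in a compact interval, with a jointly continuous conditional density. Since $m=1\le d$, Theorem 1 applies to Euclidean kNN and LSA under Assumptions 2 and 3.

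This covers the service-level constraint directly. It also covers the profit target of Liu et al. Profit is continuous and nondecreasing in demand, so the target event is empty or has the form $\{Y\ge y_0\}$. Theorem 1 with $\psi=y_0-y$, treating $y_0$ as a decision, controls all such events.

Now take two prices and one context variable. In local coordinates with $|v|,|w|<1/2$, log the prices $(v,\sqrt{1-2v^2}+\theta_t)$ at context $v$. At a query context $w$, the optimizer can choose the prices $(-w,\theta^*)$. The squared Euclidean distance is

$$
2v^2+2w^2+\big(\sqrt{1-2v^2}+\theta_t-\theta^*\big)^2.
$$

For small adjustments, this is at most $1+2w^2$ exactly when $\theta_t\le\theta^*$. The random context $v$ has dropped out of the comparison. One bisection on $\theta_t$ thus sorts the records for all query contexts $w$ at once.

## 7. Conclusion

Under Assumptions 1–3, feedback either leaves the i.i.d. error bound for kNN and LSA intact at almost every context, or can destroy feasibility at every interior context. A tie identity decides between the two.

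Three questions remain. First, for integers $p\ge3$ we locate the critical number of decisions only between $d+1$ and $p(p+2)d$. Second, the constant in Theorem 1 is not explicit, so we make no finite-sample recommendation about $p$. Third, we do not treat tree weights.

# Electronic Companion

## EC.1. Proofs

Theorem 3 is proved independently in EC.1.5. By its first part, we may assume $p<\infty$ in Lemmas 1 and 2 and Theorem 1.

We first recall some tame geometry. For a finite real tuple $c$, a set is *$c$-definable* if it is described by a first-order formula over $\mathbb R$ using $<,+,\cdot$, the function $t\mapsto|t|^p$, and the entries of $c$. A map is definable if its graph is. This structure is o-minimal and polynomially bounded (Miller 1994).

A tuple is *generic over $c$* if it lies in no $c$-definable set with empty interior. We use four standard facts.

- **(F1)** Generic tuples over $c$ are the independent sets of a matroid. Its rank satisfies $\operatorname{rk}(u,q/c)=\operatorname{rk}(u/c,q)+\operatorname{rk}(q/c)$. Each entry of a tuple is the value of a $c$-definable function at any maximal generic subtuple (Pillay 1988, §1).
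- **(F2)** A definable map on a nonempty open set is real analytic on some nonempty open subset (van den Dries and Miller 1996).
- **(F3)** If $f,g$ are continuous and definable on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^\nu\le C|f|$ for some $C,\nu>0$. This is the Łojasiewicz inequality (van den Dries and Miller 1996, §4).
- **(F4)** The $r$-neighborhood of a bounded definable set with empty interior has volume $O(r)$ as $r\to0$ (Yomdin and Comte 2004, Ch. 5).

Only countably many sets are definable without parameters. Hence (F4) shows that almost every tuple is generic over the empty tuple.

### EC.1.1. Proof of Lemma 1

Suppose (3) has a solution at a generic tuple of contexts. We derive a tie identity. Write $u_i=(a_i,x_i)$ and $q_j=(b_j,x_j',r_j)$.

Start with $c=(r_1)$. While some $j$ satisfies

$$
\operatorname{rk}(u_i/c,q_j)<\operatorname{rk}(u_i/c)\quad\text{for at least }s/2\text{ indices }i,
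$$

append $q_j$ to $c$. The sum $\sum_i\operatorname{rk}(u_i/c)$ lies in $[0,Ds]$ and falls by at least $s/2$ at each step. The process therefore stops within $2D$ steps, with $|c|\le1+2D(D+1)=s/2$.

By (F1),

$$
\sum_i\operatorname{rk}(x_i/c)\ge\operatorname{rk}(x_1,\dots,x_s/c)\ge sd-|c|.
$$

Thus at most $s/2$ of the $x_i$ fail to be generic over $c$, and the same holds for the $x_j'$. Choose $j$ with $x_j'$ generic over $c$. Since the process has stopped, there is an $i$ for which $x_i$ is generic over $c$ and $\operatorname{rk}(u_i/c,q_j)=\operatorname{rk}(u_i/c)$.

Extend $x_i$ to a maximal generic subtuple $(x_i,\sigma)$ of $u_i$, and extend $x_j'$ to a maximal generic subtuple $(x_j',\tau)$ of $q_j$. By additivity of rank, $(x_i,\sigma,x_j',\tau)$ is generic over $c$. There are $c$-definable maps, extended by zero where necessary, with

$$
a_i=A(x_i,\sigma),\qquad b_j=B(x_j',\tau),\qquad r_j=R(x_j',\tau).
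$$

For LSA, take $R\equiv r_1$.

Consider the set of $(v,\sigma',w,\tau')$ satisfying

$$
\|(A(v,\sigma'),v)-(B(w,\tau'),w)\|=R(w,\tau').
$$

It is $c$-definable and contains a generic point, so it contains an open box. Fix $\sigma'$ and $\tau'$ in that box, and use (F2) to shrink the ranges of $v$ and $w$ until $A$ and $B$ are analytic. This gives (2), a contradiction. Q.E.D.

### EC.1.2. Proof of Lemma 2

For $\mathbf x,\mathbf x'\in\mathcal X^s$, define

$$
\Phi(\mathbf x,\mathbf x')=\min_{a,b,r}\ \max_{i,j}\big|\,\|(a_i,x_i)-(b_j,x_j')\|-r_j\,\big|.
$$

The minimum is over $a_i,b_j\in[0,1]^m$ and $r_j\in[0,D]$, with equal radii for LSA. The function $\Phi$ is continuous and definable. Its zero set $Z$ is nonempty, and it has empty interior by Lemma 1. Apply (F3) to $\Phi$ and $\operatorname{dist}(\cdot,Z)$, and then apply (F4). For some $C_0,\gamma>0$,

$$
\operatorname{vol}\{\Phi\le\epsilon\}\le C_0\epsilon^\gamma,\qquad0<\epsilon\le1.
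$$

Fix indices $t_1<\dots<t_s\le N$, and put $\mathbf x=(x_{t_1},\dots,x_{t_s})$. By iterated conditioning, $\mathbf x$ has density at most $\bar c^{\,s}$. Let $H$ be the random closed set of contexts that these particular records make $\epsilon$-crowded.

Every $\mathbf x'\in H^s$ satisfies $\Phi(\mathbf x,\mathbf x')\le\epsilon$, however the logged decisions were chosen. Hence

$$
\mathbb E[\operatorname{vol}(H)^s]\le\bar c^{\,s}C_0\epsilon^\gamma.
$$

Jensen's inequality and a union over index tuples bound the expected volume of crowded contexts by $N^s\bar c\,(C_0\epsilon^\gamma)^{1/s}$. Take $\epsilon=N^{-\beta}$ with $\beta=\max\{1,s(s+4)/\gamma\}$. Q.E.D.

### EC.1.3. Proof of Theorem 1

Rescale so that $0\le l\le1$. Fix $x$, take $N$ large, and put $\epsilon=N^{-\beta}$.

*Step 1: cluster sizes and radii.* By Assumption 2.2 and the Chernoff bound, a fixed cube $Q\subset[0,1]^D$ contains fewer than $\underline cN\operatorname{vol}(Q)/2$ records with probability at most $\exp(-\underline cN\operatorname{vol}(Q)/8)$.

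For LSA, partition $[0,1]^D$ into equal cubes of side between $h/(2D)$ and $h/D$. For kNN, use a side between $C_1h$ and $2C_1h$, where $\underline cC_1^D\ge2$. There are $O(N)$ cubes, and $k/\log N\to\infty$. Therefore, outside an event of probability $N^{-3}$, every cluster has at least $c_1k$ members and radius at most $C_2h$, for constants $c_1,C_2>0$.

*Step 2: a finite family of tests.* Choose a deterministic net in $\mathcal Z$, of size polynomial in $N$, such that each $z$ has a net point $z^\circ$ with

$$
\|z_1-z_1^\circ\|\le\epsilon/2,\qquad|l(z,\cdot)-l(z^\circ,\cdot)|\le\epsilon,\qquad|\psi(z,\cdot)-\psi(z^\circ,\cdot)|\le\epsilon.
$$

The test balls are the closed balls centered at the points $(z_1^\circ,x)$, with radii in $[0,D]$ that are multiples of $\epsilon/2$. The test functions are $l(z^\circ,\cdot)$ and $f^\pm=\mathbb I\{\psi(z^\circ,\cdot)\le\pm\epsilon\}$. For some constant $b$, there are at most $N^b$ pairs $(O,f)$ of a test ball and a test function.

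For such a pair, let $n(O)$ count the records in $O$, and set

$$
S=\sum_{t\le N}\mathbb I\{u_t\in O\}\,(f(y_t)-P_{u_t}f).
$$

Hoeffding's lemma, applied conditionally on $(\mathcal F_{t-1},u_t)$, gives $\mathbb E\exp(\theta S-\theta^2n(O)/8)\le1$ for every real $\theta$. Use $\theta=\pm4\sqrt{\lambda/n}$ on each event $\{n(O)=n\}$, $1\le n\le N$. This yields

$$
\mathbb P\big(|S|>\sqrt{\lambda n(O)}\big)\le2N\exp(-2\lambda).
$$

With $\lambda=(b+5)\log N$, all pairs satisfy $|S|\le\sqrt{\lambda n(O)}$ outside an event of probability $N^{-3}$.

*Step 3: all decisions.* Suppose that neither exceptional event occurs and that $x$ is not $\epsilon$-crowded. Take any $z$, and put $u=(z_1,x)$ and $\mathcal C=\mathcal C(u)$. Let $r$ be $h$ for LSA, and the distance to the $k$th neighbor for kNN.

Choose a test ball $O$ whose center and radius are within $\epsilon/2$ of $u$ and $r$. Any record belonging to exactly one of $O$ and $\mathcal C$ satisfies $|\,\|u_t-u\|-r\,|\le\epsilon$. There are fewer than $s$ such records. Every test function therefore satisfies

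$$
\left|\frac1{|\mathcal C|}\sum_{t\in\mathcal C}f(y_t)-P_uf\right|\le\frac{\sqrt{\lambda(|\mathcal C|+s)}+s}{|\mathcal C|}+\omega(C_2h).
$$

Passing from $l(z^\circ,\cdot)$ to $l(z,\cdot)$ adds at most $2\epsilon$. For the constraint,

$$
f^-\le\mathbb I\{\psi(z,\cdot)\le0\}\le f^+,\qquad P_u(f^+-f^-)\le P_u(|\psi(z,Y)|\le2\epsilon)\le2M\epsilon.
$$

Since $|\mathcal C|\ge c_1k$ and $\epsilon\le1/N$, we obtain $\Delta_N(x)\le\varepsilon_N$ for a suitable $C$. By Lemma 2, the integrated failure probability is at most $3N^{-3}\le N^{-2}$.

Part 1 follows from Fubini's theorem and the Borel–Cantelli lemma. For part 2, Assumption 2.1 gives $\mathbb P(\Delta_N(x_{N+1})>\varepsilon_N)\le\bar cN^{-2}$, which is summable. Q.E.D.

### EC.1.4. Proofs of Theorem 2 and Proposition 1

*Step 1: from a tie to a threshold.* Let $p<\infty$. In (2), $A(v)-B(w)$ is not identically zero, because $\|v-w\|$ is not constant in $v$ on an open set. Hence, for some signed coordinate vector $e\in\mathbb R^m$, we have $\langle A(v)-B(w),e\rangle\ge\kappa>0$ on a product of two small closed cubes of equal side. On that product, for $|\theta|<\kappa$,

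$$
\|(A(v)+\theta e,v)-(B(w),w)\|\le R(w)\quad\Longleftrightarrow\quad\theta\le0. \tag{EC.1}
$$

For $p=\infty$, (EC.1) holds with $A=e$, $B=0$, $R=\kappa=1$ and $V=W=[0,1]^d$.

After a dilation, we may take $V$ and $W$ to be half-open unit cubes. Let $\Lambda\ge1$ bound $R(w)$, $\|(A(v)+\theta e,v)\|$ and $\|(B(w)+\theta e,w)\|$ for $|\theta|<\kappa$. Fix an integer $G>3\Lambda$.

*Step 2: the log.* Draw all contexts and outcomes independently and uniformly. Set $N_0=0$. Phase $n$ consists of the rounds $N_{n-1}<t\le N$, where $N=N_n$ is chosen in Step 3. Using the tuning at sample size $N$, put

$$
\eta=\delta/n,\qquad\rho=\begin{cases}h^{1+m/(2d)}&\text{for kNN},\\ h/R&\text{for LSA}.\end{cases}
$$

For each residue class of $\mathbb Z^d$ modulo $G$, draw a fresh independent uniform anchor in $[0,1]^m$. Let $o_j$ be the anchor of the class of $j\in\mathbb Z^d$, and put $\zeta_j=(o_j,\rho j)$. Each cell $\rho(j+V)$ maintains an interval, initially $(0,\kappa)$.

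In each round, with probability $1-\eta$, draw $a_t$ uniformly and independently. Otherwise the round is a *feedback round*. Write $x_t=\rho(j+v)$ with $v\in V$, let $\theta_t$ be the midpoint of the interval of cell $j$, and set

$$
a_t=o_j+\rho\,(A(v)+\theta_te)\pmod 1.
$$

Call the record *low* if $y_t\le\eta$. After a low feedback record, keep the upper half of the cell's interval. After any other feedback record, keep the lower half. Let $\theta_j^*$ be the midpoint at the end of the phase. Among the feedback records of cell $j$ in this phase, the low ones have $\theta_t<\theta_j^*$ and the others have $\theta_t>\theta_j^*$.

Let $\mathcal F_t$ be generated by the anchors and all variables of the first $t$ rounds. Assumption 2 then holds with the stated constants. The triple $(j,v,\theta_t)$ depends only on contexts, outcomes and coin flips, all of which are independent of the anchors. Thus $a_t$ is uniform given $(x_t,y_t)$. This proves part 1.

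*Step 3: choosing $N$.* A cell contained in $\mathcal X$ receives a binomial number of low feedback records, with mean

$$
\mu=(N-N_{n-1})\eta^2\rho^d.
$$

Let $N\to\infty$ with $n$ fixed. For kNN, $N\rho^d=kh^{-m/2}$ and $N\rho^D=o(k)$. For LSA, $N\rho^d=kh^{-m}R^{-d}$ and $N\rho^D=kR^{-D}$. In both cases $\mu/k\to\infty$.

Put $k^*=k$ for kNN and $k^*=\mu/2$ for LSA. Then $k\le k^*\le\mu/2$ for large $N$, and $N\rho^D=o(k^*)$. The following events have probability tending to one.

- **(a)** Anchors of different classes are more than $3\Lambda\rho$ apart, and each is more than $\Lambda\rho$ from the boundary of $[0,1]^m$.
- **(b)** Every cell contained in $\mathcal X$ has at least $k^*$ low feedback records in this phase.
- **(c)** For every such cell $j$, at most $\eta k^*$ records from earlier phases or non-feedback rounds lie within $2\Lambda\rho$ of $\zeta_j$.

For (a), there are only $G^d$ anchors and $\rho\to0$. For (b), each cell fails with probability at most $\exp(-\mu/8)$. For (c), condition on the anchors. The number of relevant non-feedback records of this phase is binomial with mean at most $N(4\Lambda\rho)^D=o(k^*)$. For large $N$, it exceeds $\eta k^*/2$ with probability at most $2^{-\eta k^*/2}$, and $N_{n-1}\le\eta k^*/2$. There are at most $\rho^{-d}\le N$ cells contained in $\mathcal X$, so union bounds suffice for (b) and (c).

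Choose $N_n$ so large that $\rho\le1/n$ and (a)–(c) hold with probability at least $1-2^{-n}$. Almost surely, they hold in all late phases.

*Step 4: the misleading cluster.* Fix $x\in(0,1)^d$ and a late phase. Write $x=\rho(j+w)$ with $w\in W$. Cell $j$ lies within $2\Lambda\rho$ of $x$, so it is contained in $\mathcal X$ once $n$ is large. Set

$$
z_1=o_j+\rho\,(B(w)+\theta_j^*e).
$$

By (a), $z_1\in[0,1]^m$, and reduction modulo 1 changed no decision in this phase. Let $O$ be the closed ball of radius $\rho R(w)$ about $(z_1,x)$. It lies within $2\Lambda\rho$ of $\zeta_j$.

By (a) and the choice of $G$, every other point $\zeta_{j'}$ is more than $3\Lambda\rho$ from $\zeta_j$. This phase's feedback records from cell $j'$ lie within $\Lambda\rho$ of $\zeta_{j'}$, so they miss $O$. By (EC.1) with $\theta=\theta_t-\theta_j^*$, those from cell $j$ lie in $O$ exactly when they are low.

By (b), the cluster at $(z_1,x)$ is contained in $O$ and has at least $k^*$ members. By (c), at most $\eta k^*$ of them are not low. Thus

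$$
\hat g((z_1,\eta)\mid x)\ge1-\eta,\qquad g((z_1,\eta)\mid x)=\eta.
$$

This gives the bound on $\Delta_{N_n}(x)$. Once $\eta\le\alpha$, the decision $(z_1,\eta)$ is feasible for the CCW program. The optimum is attained, since its value is the least of finitely many cluster quantiles. Every optimal solution has $g(\hat z\mid x)=\hat z_2\le\eta$. This proves Theorem 2.

For Proposition 1, the case $p=\infty$ is already covered. For $p<\infty$, take

$$
V=[0,1)^d,\quad W=\{0\},\quad B=0,\quad R=d+1,\quad A(v)=(R^p-\|v\|^p)^{1/p}e.
$$

Then (EC.1) holds with $\kappa=1$. Translate all cells, and the context components of the points $\zeta_j$, by $x_0$. Steps 2 and 3 are unchanged, and Step 4 applies at $x_0$ with $j=0$ and $w=0$. Q.E.D.

### EC.1.5. Proof of Theorem 3

Appending zero coordinates to $A$ and $B$ preserves (2). It therefore suffices to construct identities at the smallest stated $m$.

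*Part 1.* For $p=\infty$, take $V=W=(0,1)^d$, $A=1$ and $B=0$. For $p=1$, take $V=(1,2)^d$, $W=(0,1)^d$, $A(v)=2d-\sum_iv_i$ and $B(w)=-\sum_iw_i$. All coordinate differences are then positive and sum to $2d$.

*Part 2.* Suppose (2) holds. Note that $R>0$. Fix $u$ on the graph of $A$, let $T$ be the $d$-dimensional tangent space there, and write $u'(w)=(B(w),w)$. Let $\nu(w)$ be the gradient of the norm at $u-u'(w)$.

Differentiating (2) in $v$ shows that $\nu(w)\in T^\perp$. Thus $\nu$ maps $W$ continuously into the dual-norm unit sphere of $T^\perp$, which has dimension $m-1$.

We claim that $\nu$ is injective. Suppose $\nu(w)=\nu(\tilde w)$ with $w\ne\tilde w$. By strict convexity, there is a unit vector $\xi$ with

$$
u-u'(w)=R(w)\xi,\qquad u-u'(\tilde w)=R(\tilde w)\xi.
$$

The radii must differ, say $R(\tilde w)>R(w)$. For any point $q$ on the graph of $A$,

$$
q-u'(\tilde w)=(q-u'(w))+(R(\tilde w)-R(w))\xi.
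$$

By (2), this decomposition gives equality in the triangle inequality. Strict convexity forces $q-u'(w)=R(w)\xi$, so $q=u$. This is impossible, because the graph has more than one point.

Hence $\nu$ is injective, and invariance of domain gives $d\le m-1$.

*Part 3.* On the open ball of radius $1/2$, take

$$
A(v)=\big(v,\sqrt{1-2\|v\|^2}\big),\qquad B(w)=(-w,0).
$$

The parallelogram law gives (2) with $m=d+1$ and $R(w)^2=1+2\|w\|^2$. Appending $0$ to $A$ and $\sqrt{1-2\|w\|^2}$ to $B$ gives $m=d+2$ and $R^2=2$.

Necessity for kNN is part 2. For LSA, let $u,\tilde u$ lie on the graph of $A$, and let $u',\tilde u'$ lie on the graph of $B$. Expanding the four equal squared distances gives $\langle u-\tilde u,u'-\tilde u'\rangle=0$. The affine hulls of the two graphs therefore have orthogonal directions.

Each hull has dimension at least $d$. If one had dimension exactly $d$, its graph would be relatively open in it and would contain a segment. But each graph lies on a Euclidean sphere. Hence $m+d\ge2(d+1)$.

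*Part 4.* First let $d=1$. Parametrize $v=(3+\cos\phi)/2$ and $w=(1+\cos\chi)/2$ by $\phi,\chi\in(0,\pi)$. For $(i,j)\in\{0,\dots,p\}^2$, give the two points in (2) the respective coordinates

$$
\tfrac12\Big(3+\cos\big(\phi+\tfrac{2\pi i}{p+1}\big)\Big),\qquad\tfrac12\Big(1+\cos\big(\chi+\tfrac{2\pi j}{p+1}\big)\Big).
$$

Coordinate $(0,0)$ is the context. The other $p(p+2)$ coordinates define $A$ and $B$.

All differences are nonnegative, so their $p$th powers are trigonometric polynomials of degree at most $p$ in each angle. Summing over the equally spaced shifts removes every nonconstant term. The distance is therefore constant. For general $d$, use one such block for each context coordinate.

*Part 5.* Suppose (2) holds. Fix all but the first coordinates of $v$ and $w$. With scalar $v$ and $w$, we obtain

$$
\sum_i|A_i(v)-B_i(w)|^p=R(w)^p \tag{EC.2}
$$

on a rectangle $I\times J$. Here the $A_i,B_i$ are analytic, and one term is $|v-w|^p$. Delete the identically zero terms, and shrink the rectangle so that no other term vanishes. Every term is then analytic, and so is $R^p$.

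Let $K$ be the field of quotients of finite sums $\sum_jf_j(v)g_j(w)$, with $f_j$ analytic on $I$ and $g_j$ analytic on $J$. It is closed under both partial derivatives. A nonzero quotient $H$ of analytic functions is *hyperexponential* if $\partial_vH/H$ and $\partial_wH/H$ lie in $K$. Two such functions are *similar* if their ratio lies in $K$.

We use the classical fact that pairwise dissimilar hyperexponential functions are linearly independent over $K$. To see it, take a shortest relation, absorb its coefficients, and divide by its first term to get $1+H_2+\dots+H_n=0$. Either partial derivative gives a shorter relation, so both partial derivatives of $H_2$ vanish. Then $H_2$ is constant and hence similar to 1, a contradiction.

Each term on the left of (EC.2) is hyperexponential, and $R^p\in K$. Group the terms by similarity. Each group has a positive sum, so no group cancels. Linear independence forces every term to be similar to 1. In particular,

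$$
|v-w|^p\,Q(v,w)=P(v,w),
$$

where $P$ and $Q\not\equiv0$ are finite sums of products.

Let $F$ be the field generated over $\mathbb R$ by the finitely many functions of $w$ that appear in $P$ and $Q$. For all $v$ in some subinterval $I'$, we have $Q(v,\cdot)\not\equiv0$. Hence $\varphi_v(w)=|v-w|^p$ belongs to $F$ for all $v\in I'$.

An intermediate field of a finitely generated field extension is finitely generated. Thus $\mathbb R(\varphi_v:v\in I')$ is generated by finitely many functions $\varphi_{v_1},\dots,\varphi_{v_n}$. Choose $v\in I'$ different from $v_1,\dots,v_n$. Then $\varphi_v$ is a rational function of these generators, with denominator not identically zero.

Continue this relation analytically in $w$ from $J$ into the upper half-plane. Each $\varphi_{v_i}$ extends holomorphically across $w=v$. So, in the upper half-plane near $v$, the function $\varphi_v$ agrees with a function that is meromorphic at $v$. Its modulus is $|v-w|^p$, which forces $p$ to be an integer. Q.E.D.
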